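# A short proof of convergence in probability for weighted sums and regression estimators with pairwise independent heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the weak law of large numbers of Tran, Nguyen, Nguyen and Le (2021) and of its application to nonparametric regression. Let $X,X_1,X_2,\dots$ be pairwise independent and identically distributed with zero mean, and let $0<p<2$. We show that $n^{-1/p}\sum_{i\le n}a_{ni}X_i\to0$ in mean, hence in probability, whenever $\sum_{i\le n}a_{ni}^2=O(n)$ and $nP(|X|>n^{1/p})\to0$. These assumptions follow from theirs. The proof consists of one inequality, adapted from the study of empirical distribution functions, and dominated convergence. It uses no truncation point, no truncated moments and no property of slowly varying functions. For errors that are pairwise independent, identically distributed and centred, the same inequality gives consistency of the weighted regression estimator at continuity points, under the usual conditions on the weights together with $\sum_i W_{ni}^2(x)\to0$.

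*Keywords:* Pairwise independence; weighted sums; weak law of large numbers; heavy tails; nonparametric regression.

## 1. Introduction

Let $\{X,X_n;n\ge1\}$ be pairwise independent and identically distributed random variables with zero mean, and let $\{a_{ni};1\le i\le n,n\ge1\}$ be real numbers. The random error of a linear estimator, such as a least squares slope or a nearest neighbor average, has the form

$$S_n=\sum_{i=1}^n a_{ni}X_i .$$

If $X$ has finite variance, the size of $S_n$ is controlled by adding variances. Tran, Nguyen, Nguyen and Le [12] considered heavy tails, $P(|X|>t)\asymp t^{-r}\ell(t)$ with $1<r<2$ and $\ell$ slowly varying. They proved that $S_n/n^{1/p}\to0$ in probability if $0<p\le r$, $\ell(n^{1/p})=o(n^{r/p-1})$ and $\sum_i a_{ni}^2=O(n)$. From this they deduced the consistency of a regression estimator.

Our purpose is to prove both results more simply. We write $X_i$ as an integral of variables taking the values $-1,0,1$, add variances under the integral sign, and pass to the limit. The only tools are Fubini's theorem, dominated convergence and the inequalities of Cauchy–Schwarz and Markov. The two theorems of [12] are recovered in full, including the endpoint $p=r$, in Corollary 4.3.

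## 2. Brief review

The regression model in question is

$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n. \tag{2.1}$$

Here the design points $x_{ni}$ are nonrandom and lie in a compact set $A\subset\mathbb R^m$, the function $f:A\to\mathbb R$ is unknown, and the $\varepsilon_{ni}$ are random errors. Given nonrandom weights $W_{ni}(x)$, one estimates $f(x)$ by

$$\hat f_n(x)=\sum_{i=1}^n W_{ni}(x)Y_{ni}. \tag{2.2}$$

Estimators of this kind go back to Stone [10], and Georgiev [6] studied them for fixed designs and independent errors. Pruitt [9] proved a weak law for weighted averages of independent, identically distributed integrable variables, and Wang and Rao [13] extended it under uniform integrability. For unweighted sums, weak laws under a condition $nP(|X|>b_n)\to0$ are classical in the independent case; see Gut [7] and Kallenberg [8, Theorem 6.17]. Thành [11] treated maximal partial sums of pairwise independent variables.

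The shortest earlier proofs known to us that cover the weak law of [12] use truncation. One cuts $X_i$ at $n^{1/p}$, recentres and bounds the two resulting sums, and then proves the two limits

$$n^{1-2/p}E\big(X^2I(|X|\le n^{1/p})\big)\to0,\qquad n^{1-1/p}E\big(|X|I(|X|>n^{1/p})\big)\to0 .$$

In [12] these come from quoted estimates of Karamata type. For $1<p<2$ they can instead be obtained by integrating by parts and estimating each of the two tail integrals. One may also quote the von Bahr–Esseen inequality of Chen, Bai and Sung [2] for pairwise independent variables. This settles $p<r$, but does not apply directly when $p=r$ and $E|X|^r=\infty$. The proof below needs neither the decomposition nor the two limits, and it treats $p=r$ in the same way as every other $p>1$.

Our device comes from work on the $L^1$ distance between empirical and true distribution functions. There one bounds the expected discrepancy at each level in two ways and integrates the smaller bound. See del Barrio, Giné and Matrán [4], Bobkov and Ledoux [1, Theorem 3.5], Fournier and Guillin [5, Section 3] and, closest to our formulation, Dedecker and Merlevède [3, Proposition 3.2]. Lemma 3.2 is a weighted version of their argument. Our contribution is the observation that it yields the theorems of [12] almost immediately. We claim no priority for the slightly more general statements in Section 4, which can also be reached by truncation.

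## 3. Preliminaries

We write $I(B)$ for the indicator of $B$ and $\xrightarrow{P}$ for convergence in probability. The relation $u(t)\asymp v(t)$ means that $u(t)/v(t)$ lies between two positive constants for all large $t$. A variable with zero mean is understood to be integrable. Its tail function $G(t)=P(|X|>t)$ then satisfies

$$\int_0^\infty G(t)\,dt=E|X|<\infty .$$

The following definition is needed only to state Corollary 4.3.

**Definition 3.1.** A positive measurable function $\ell$, defined near infinity, is *slowly varying* if $\ell(\lambda t)/\ell(t)\to1$ as $t\to\infty$ for each $\lambda>0$.

**Lemma 3.2.** *Let $X_1,\dots,X_n$ be pairwise independent, each distributed as $X$, where $EX=0$. Put $G(t)=P(|X|>t)$. Then, for all real $w_1,\dots,w_n$,*

$$E\Big|\sum_{i=1}^n w_iX_i\Big|\le\int_0^\infty\min\Big\{2G(t)\sum_{i=1}^n|w_i|,\ \Big(G(t)\sum_{i=1}^n w_i^2\Big)^{1/2}\Big\}\,dt .$$

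*Proof.* Put $U_i(t)=\operatorname{sgn}(X_i)\,I(|X_i|>t)$. Then

$$X_i=\int_0^\infty U_i(t)\,dt,\qquad E|U_i(t)|=EU_i(t)^2=G(t).$$

Since $G$ is integrable, Fubini's theorem gives $\int_0^\infty EU_i(t)\,dt=EX_i=0$. Hence

$$\sum_{i=1}^n w_iX_i=\int_0^\infty D(t)\,dt,\qquad\text{where } D(t)=\sum_{i=1}^n w_i\,[U_i(t)-EU_i(t)].$$

The triangle inequality gives $E|D(t)|\le2G(t)\sum_i|w_i|$. The $U_i(t)$ are pairwise independent, so their variances add, and $(E|D(t)|)^2\le ED(t)^2\le G(t)\sum_iw_i^2$. Integrate the smaller of these two bounds on $E|D(t)|$. $\square$

## 4. Results

We begin with the weak law for weighted sums.

**Theorem 4.1.** *Let $0<p<2$, and let $\{X,X_n;n\ge1\}$ be pairwise independent and identically distributed with zero mean. Suppose that*

$$nP(|X|>n^{1/p})\to0\qquad\text{and}\qquad\sum_{i=1}^n a_{ni}^2=O(n). \tag{4.1}$$

*Then $n^{-1/p}E|S_n|\to0$. In particular, $n^{-1/p}S_n\xrightarrow{P}0$.*

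*Proof.* Choose $K>0$ with $\sum_i a_{ni}^2\le K^2n$ for all $n$. By the Cauchy–Schwarz inequality, $\sum_i|a_{ni}|\le Kn$. Lemma 3.2 therefore gives $n^{-1/p}E|S_n|\le2KJ_n$, where

$$J_n=n^{-1/p}\int_0^\infty\min\big\{nG(t),\sqrt{nG(t)}\big\}\,dt .$$

If $p\le1$, then $J_n\le\int_0^\infty\min\{G(t),\sqrt{G(t)/n}\}\,dt\to0$ by dominated convergence, since $G$ is integrable.

Let $p>1$. The function $h(t)=t^pG(t)$ tends to $0$ at infinity by (4.1), because $h(t)\le(k+1)G(k^{1/p})$ when $k\le t^p<k+1$. As $h(t)\le t^p$, it is also bounded, say by $M$. The substitution $t=n^{1/p}s$ gives

$$J_n=\int_0^\infty\min\Big\{\frac{h(n^{1/p}s)}{s^{p}},\ \frac{\sqrt{h(n^{1/p}s)}}{s^{p/2}}\Big\}\,ds .$$

The integrand tends to $0$ for every $s>0$. It is at most $\min\{Ms^{-p},\sqrt M s^{-p/2}\}$, which is integrable because $p/2<1<p$. So again $J_n\to0$ by dominated convergence.

Convergence in probability follows from Markov's inequality. $\square$

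We turn to the estimator (2.2). At a point $x\in A$ we impose the same three conditions on the weights as [12]:

(A1) $\sum_{i=1}^nW_{ni}(x)\to1$;

(A2) $B:=\sup_n\sum_{i=1}^n|W_{ni}(x)|<\infty$;

(A3) $R_n(a):=\sum_{i=1}^n|W_{ni}(x)|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>a)\to0$ for each $a>0$.

The next proof does not rely on Theorem 4.1, and it requires nothing of the tails beyond integrability.

**Theorem 4.2.** *In the model (2.1), suppose that for each $n$ the errors $\varepsilon_{n1},\dots,\varepsilon_{nn}$ are pairwise independent and distributed as a fixed variable $X$ with zero mean. Let $f$ be continuous at $x\in A$, let (A1)–(A3) hold, and suppose that*

$$v_n:=\sum_{i=1}^nW_{ni}^2(x)\to0. \tag{4.2}$$

*Then $E|\hat f_n(x)-f(x)|\to0$. In particular, $\hat f_n(x)\xrightarrow{P}f(x)$.*

*Proof.* By Lemma 3.2 and dominated convergence,

$$E|\hat f_n(x)-E\hat f_n(x)|=E\Big|\sum_{i=1}^nW_{ni}(x)\varepsilon_{ni}\Big|\le\int_0^\infty\min\big\{2BG(t),\sqrt{v_nG(t)}\big\}\,dt\to0 .$$

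The bias is handled in the standard way, as in [12]. Given $\eta>0$, choose $a>0$ such that $|f(y)-f(x)|\le\eta$ whenever $y\in A$ and $\|y-x\|\le a$. Since $E\hat f_n(x)=\sum_iW_{ni}(x)f(x_{ni})$, we have

$$|E\hat f_n(x)-f(x)|\le B\eta+R_n(a)+|f(x)|\,\Big|\sum_{i=1}^nW_{ni}(x)-1\Big| .$$

The last two terms tend to $0$ by (A3) and (A1), and $\eta$ is arbitrary. Thus $E|\hat f_n(x)-f(x)|\to0$, and Markov's inequality gives the last assertion. $\square$

It remains to check that the hypotheses of [12] imply ours.

**Corollary 4.3** ([12, Theorems 4.1 and 4.2])**.** *Let $1<r<2$ and $0<p\le r$. Let $X$ have zero mean and $P(|X|>t)\asymp t^{-r}\ell(t)$, where $\ell$ is slowly varying and $\ell(n^{1/p})=o(n^{r/p-1})$.*

*(a) If the $X_n$ are pairwise independent and distributed as $X$, and $\sum_ia_{ni}^2=O(n)$, then $n^{-1/p}\sum_ia_{ni}X_i\xrightarrow{P}0$.*

*(b) Suppose that for each $n$ the errors in (2.1) are pairwise independent and distributed as $X$. If $f$ is continuous at $x$, (A1)–(A3) hold, and $\sum_iW_{ni}^2(x)=O(n^{1-2/p})$, then $\hat f_n(x)\xrightarrow{P}f(x)$.*

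*Proof.* We have $nP(|X|>n^{1/p})=O\big(n^{1-r/p}\ell(n^{1/p})\big)=o(1)$, so Theorem 4.1 gives (a). Since $p<2$, we have $n^{1-2/p}\to0$, so Theorem 4.2 gives (b). $\square$

## 5. Example

Lemma 3.2 also gives an explicit error bound for the nearest neighbor estimator. Take $A=[0,1]$ and $x_{ni}=i/n$, and assume that $|f(y)-f(z)|\le L|y-z|$ on $A$. Let the errors be as in Theorem 4.2, with

$$G(t)\le(\sigma/t)^r\quad\text{for all }t>0,$$

where $\sigma>0$ and $1<r<2$. For $1\le k\le n$, give weight $1/k$ to the $k$ design points nearest to $x$, breaking ties in favor of the smaller index, and give weight $0$ to the others.

Every $x\in[0,1]$ lies in an interval $[j/n,(j+k)/n]\subset[0,1]$ with $j$ an integer, and this interval contains at least $k$ design points. The selected points are therefore within $k/n$ of $x$, and the bias is at most $Lk/n$. Lemma 3.2, with $b=\sigma k^{1/r}$, gives

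$$E|\hat f_n(x)-E\hat f_n(x)|\le\int_0^b\frac{(\sigma/t)^{r/2}}{\sqrt k}\,dt+\int_b^\infty2(\sigma/t)^r\,dt=\Big(\frac{2}{2-r}+\frac{2}{r-1}\Big)\sigma k^{1/r-1}.$$

Consequently,

$$\sup_{0\le x\le1}E|\hat f_n(x)-f(x)|\le\frac{2\sigma}{(2-r)(r-1)}\,k^{1/r-1}+\frac{Lk}{n}.$$

The simulation in [12] uses $f(x)=3x^2$ and errors with tail

$$G(t)=\frac1{1+(10t)^{3/2}\max\{1,\ln(10t)\}} .$$

For that model we may take $L=6$, $r=3/2$ and $\sigma=0.1$, and the bound becomes $0.8\,k^{-1/3}+6k/n$. It is $O(n^{-2/9})$ for the value $k=\lfloor n^{2/3}\rfloor$ used there, and $O(n^{-1/4})$ for $k=\lfloor n^{3/4}\rfloor$.
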